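\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}

\title{\LARGE \bf
A Short Proof of Genericity of Equivariant Morse Functions:\\
Triangulated Laman Graphs with Monotone Interaction Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Consider $N$ agents in the plane that interact reciprocally along the edges of a triangulated Laman graph, under monotone attraction/repulsion laws. A theorem of Chen says that for an open dense set of such laws, in the Whitney $C^1$-topology, the potential is an equivariant Morse function: its critical orbits are nondegenerate and finite in number. We give a short, self-contained proof. The potential is a strictly convex function of the edge lengths, and by Heron's formula the map from shapes to lengths has one fold for each flat triangle. Hence a critical orbit is degenerate exactly when one of its Lagrange multipliers vanishes, and one explicit perturbation moves all its multipliers off zero. The proof also shows that every choice of such laws gives at most $5^{N-2}$ critical orbits.
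\end{abstract}

\section{Introduction}

This paper concerns planar reciprocal multi-agent systems whose interaction graph is a triangulated Laman graph (TLG) and whose interaction laws are monotone. Its purpose is to give a simpler proof of the main theorem of Chen \cite{chen}, according to which the potential of such a system is generically an equivariant Morse function.

The model is as follows. Agents $\vec x_1,\dots,\vec x_N\in\mathbb{R}^2$ are attached to the vertices of a graph $\mathbb{G}=(V,E)$. Each edge $(i,j)$ has a length $d_{ij}=\|\vec x_i-\vec x_j\|$ and carries a $C^1$ interaction law $f_{ij}=f_{ji}$, defined on $\mathbb{R}_+=(0,\infty)$. The agents move by
\begin{equation}\label{MODEL}
\dot{\vec x}_i=\sum_{j:\,(i,j)\in E} f_{ij}(d_{ij})\,(\vec x_j-\vec x_i),
\end{equation}
which is the gradient descent of the $C^2$ potential
\begin{equation}\label{PHI}
\Phi(\vec x_1,\dots,\vec x_N)=\sum_{(i,j)\in E}\int_1^{d_{ij}} r f_{ij}(r)\,dr .
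\end{equation}
Rigid motions preserve $\Phi$, so the equilibria of \eqref{MODEL} come in orbits. The hypothesis that these orbits are nondegenerate and finite in number underlies Morse-theoretic counts of formations \cite{HA} and the stabilization theorem of Chen, Belabbas and Ba\c{s}ar \cite{CBB}.

The only earlier proof we know that this hypothesis is generic for TLGs is the one in \cite{chen}. It first splits an equilibrium into collinear pieces, using the canonical partition and the Morse--Bott index formula of \cite{CBB}. The pieces are then treated by induction on the number of agents. One agent is replaced by a virtual interaction, constructed in three cases, and an inertia formula compares the two Hessians. To carry genericity through the induction, the resulting maps between function spaces are shown to be continuous and open.

The proof below needs no partition, index formula or reduced system. We regard $\Phi$ as a function $W$ of the edge lengths, and $W$ is strictly convex. Near any configuration there are coordinates in which
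\[
\Phi=W(u,y_1^2,\dots,y_m^2),
\]
with one variable $y_k$ for each flat triangle. Both finiteness and a criterion for nondegeneracy can be read from this expression. Finiteness, stated in \cite{chen} for generic laws, is obtained for all laws in the class, with an explicit bound.

The ingredients have precedents. The edge lengths of a TLG (also called a $2$-tree) are constrained only by triangle inequalities, a fact exploited by Sitharam and Gao \cite{SG}. The Hessian of a function of squared variables is a standard calculation in optimization; see Ding and Wright \cite[Sec.~2.1]{DW}. That multipliers of active constraints are generically nonzero is also a familiar principle there; see Spingarn and Rockafellar \cite{SR}. Convexity in adapted coordinates is used for formations on trees in \cite{trees}, where the change of coordinates has no folds. Finally, our perturbation is the force perturbation that \cite[Sec.~VIII-B]{chen} applies to one flat triangle, applied to all flat triangles at once. No result from these papers is used in the proof.

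Section II describes the interaction laws, and Section III states the theorem. Sections IV and V construct the coordinates and compute the Hessian. Section VI perturbs the laws, and Section VII concludes the proof. The Appendix contains a supplement that the theorem does not need.

\section{Monotone interaction laws and their topology}

For $f\in C^1(\mathbb{R}_+,\mathbb{R})$ put $\tilde f(r):=rf(r)$. As in \cite{chen,CBB}, the class $\mathcal{F}$ of \emph{monotone attraction/repulsion laws} consists of all $f$ such that
\begin{itemize}
\item[C1.] $\tilde f'>0$ everywhere, and $\tilde f$ has a zero;
\item[C2.] $\int_r^1\tilde f\to-\infty$ as $r\to0$.
\end{itemize}
(The limit in C2 is misprinted as $+\infty$ in \cite[Sec.~II]{chen}, which C1 rules out. Our sign is that of \cite[Sec.~VI]{chen} and \cite[Def.~2]{CBB}.)

In the Whitney $C^1$-topology, the basic neighborhoods of $f\in\mathcal{F}$ are the sets
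\[
B_\delta(f)=\{g\in\mathcal{F} : |g-f|+|g'-f'|<\delta \text{ on }\mathbb{R}_+\},
\]
where $\delta$ is a positive continuous function. An \emph{ensemble} is an element $\omega=(f_e)_{e\in E}$ of the product space $\Omega:=\mathcal{F}^{|E|}$. A property is \emph{generic} if all ensembles in some open dense subset of $\Omega$ have it.

We use only two features of this topology.

\begin{itemize}
\item[T1.] If $f\in\mathcal{F}$ and $h$ is $C^1$ with compact support in $\mathbb{R}_+$, then $f+th\in B_\delta(f)$ for all small $|t|$. Indeed, $\delta$ and $\tilde f'$ have positive minima on the support of $h$. Also $\tilde f$ is unchanged near $0$ and $\infty$, so its sign change and C2 survive.
\item[T2.] As $g\to f$ in $\mathcal{F}$, we have $\tilde g\to\tilde f$ uniformly on compact sets. To see this, take $\delta$ constant.
\end{itemize}

\section{Definitions and the main theorem}

\noindent{\it 1. Triangulated Laman graph}. A graph on $N\ge2$ vertices is a TLG if its vertices can be labeled $1,\dots,N$ so that $(1,2)$ is an edge, and each $k\ge3$ has exactly two neighbors $i_k,j_k$ smaller than $k$, which are adjacent to each other. We fix such a labeling and call $\{i_k,j_k,k\}$ \emph{triangle $k$}. There are $N-2$ such triangles and $2N-3$ edges.

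\vspace{4pt}
\noindent{\it 2. Configurations and shapes}. The configuration space $P$ consists of all $p=(\vec x_1,\dots,\vec x_N)$ with $\vec x_i\ne\vec x_j$ for every edge $(i,j)$. The group $SE(2)$ of rotations and translations acts on $P$, and $\mathcal{O}_p$ denotes the orbit of $p$. Let
\[
M:=\{p\in P:\ \vec x_1=0,\ \vec x_2=(a,0),\ a>0\}.
\]
With the coordinates $(a,\vec x_3,\dots,\vec x_N)$, this is an open subset of $\mathbb{R}^{2N-3}$. Each $p\in P$ is moved into $M$ by a unique rigid motion, which depends smoothly on $p$. So the action gives a diffeomorphism $SE(2)\times M\to P$, under which $\Phi$ is independent of the first factor.

\vspace{4pt}
\noindent{\it 3. Equivariant Morse function}. An orbit $\mathcal{O}_p$ is \emph{critical} if $\nabla\Phi(p)=0$. It is then \emph{nondegenerate} if the Hessian of $\Phi$ at $p$ has exactly three zero eigenvalues. We call $\Phi$ an \emph{equivariant Morse function} if its critical orbits are nondegenerate and finite in number.

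At a critical point, the nullity of the Hessian does not depend on coordinates, and $\dim SE(2)=3$. Hence critical orbits correspond bijectively to critical points of $\Phi|_M$, and an orbit is nondegenerate exactly when the Hessian of $\Phi|_M$ is invertible there. From now on we work in $M$.

\vspace{4pt}
\begin{theorem}\label{MAIN}
Let $\mathbb{G}$ be a TLG with $N\ge2$ vertices. For every $\omega\in\mathcal{F}^{|E|}$, the potential \eqref{PHI} has at most $5^{N-2}$ critical orbits in $P$. For all $\omega$ in an open dense subset of $\mathcal{F}^{|E|}$, these orbits are all nondegenerate. In particular, $\Phi$ is generically an equivariant Morse function.
\end{theorem}

\section{The length map and the flat triangles}

Let $\ell:M\to\mathbb{R}_+^E$ be the smooth map that sends a configuration to its vector of edge lengths. Then $\Phi|_M=W\circ\ell$, where
\begin{equation}\label{W}
W(d)=W_\omega(d):=\sum_{e\in E}\int_1^{d_e}\tilde f_e(r)\,dr,\qquad d\in\mathbb{R}_+^E .
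\end{equation}
The Hessian of $W$ is $\operatorname{diag}(\tilde f_e'(d_e))$, which is positive definite by C1.

If $\alpha,\beta,\gamma$ are the coordinates of $\mathbb{R}^E$ belonging to the sides of triangle $k$, we call the linear functions
\[
\alpha+\beta-\gamma,\qquad \beta+\gamma-\alpha,\qquad \gamma+\alpha-\beta
\]
the \emph{slacks} of that triangle. They are nonnegative at $\ell(p)$. Any two add up to twice a side, so at most one of them vanishes there. One does vanish exactly when the triangle is \emph{flat} in $p$, meaning that its three agents are collinear.

The \emph{type} of $p$ is the set $S$ of all slacks that vanish at $\ell(p)$. There are finitely many types. Fix one, and write
\[
S=\{s_k : k\in K\},
\]
where $K$ is the set of flat triangles and $s_k$ is the vanishing slack of triangle $k$. Let $s=(s_k)_{k\in K}$, and let $u$ list all coordinates $d_e$ except the $d_{j_kk}$ with $k\in K$. The omitted coordinates can be recovered, in order of increasing $k$, from
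\[
s_k=\pm d_{j_kk}\pm d_{i_kk}\pm d_{i_kj_k}.
\]
Thus $(u,s)$ is a linear coordinate system on $\mathbb{R}^E$, and we write $W=W(u,s)$.

\vspace{4pt}
\begin{lem}\label{FOLD}
Let $p\in M$ have type $S$. Near $p$ there are smooth functions $y=(y_k)_{k\in K}$ such that $s_k\circ\ell=y_k^2$ and $(u\circ\ell,\,y)$ is a local coordinate system on $M$.
\end{lem}
\vspace{4pt}

\begin{proof}
For $k\in K$, let $A_k=\frac12\det(\vec x_{j_k}-\vec x_{i_k},\,\vec x_k-\vec x_{i_k})$ be the signed area of triangle $k$. Heron's formula says that
\[
16A_k^2=(s_k\circ\ell)\,h_k ,
\]
where $h_k$ is the product of the perimeter and the other two slacks. The function $h_k$ is smooth and positive near $p$. So $y_k:=4A_k/\sqrt{h_k}$ is smooth near $p$, and $y_k^2=s_k\circ\ell$.

List the proposed coordinates as $d_{12}=a$, followed for $k=3,\dots,N$ by the pair
\[
(d_{i_kk},\,d_{j_kk})\ \text{ if }k\notin K,\qquad (d_{i_kk},\,y_k)\ \text{ if }k\in K .
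\]
The $k$-th pair depends only on $\vec x_{i_k},\vec x_{j_k},\vec x_k$, so the Jacobian with respect to $(a,\vec x_3,\dots,\vec x_N)$ is block triangular. By the inverse function theorem, it suffices to check that the two members of the $k$-th pair have independent gradients in $\vec x_k$ at $p$.

If $k\notin K$, these gradients are unit vectors along two sides of a triangle that is not flat. If $k\in K$, the first is a unit vector along the line containing the triangle. Since $A_k(p)=0$, the second is $4h_k^{-1/2}\,\nabla_{\vec x_k}A_k$, which is nonzero and perpendicular to that line. In both cases they are independent.
\end{proof}

\section{The Hessian matrix at a critical configuration}

For a type $S$, let
\[
L_S:=\{d\in\mathbb{R}_+^E : s(d)=0\}.
\]
This is a convex open subset of a linear subspace, with coordinates $u$. Call $d\in L_S$ \emph{stationary in $L_S$} if $\partial_uW(d)=0$, and define its \emph{multipliers} by
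\[
\lambda_k:=\partial_{s_k}W(d),\qquad k\in K .
\]
Equivalently, the differential of $W$ at $d$ is
\begin{equation}\label{LAG}
DW(d)=\sum_{k\in K}\lambda_k s_k .
\end{equation}
Since $W$ is strictly convex, a stationary point is the strict minimizer of $W$ on $L_S$. In particular, \emph{$L_S$ has at most one stationary point.}

\vspace{4pt}
\begin{lem}\label{HESS}
Let $p\in M$ have type $S$. Then $\mathcal{O}_p$ is critical if and only if $\ell(p)$ is stationary in $L_S$. In that case, $\mathcal{O}_p$ is nondegenerate if and only if all the multipliers are nonzero.
\end{lem}
\vspace{4pt}

\begin{proof}
In the coordinates of Lemma \ref{FOLD}, we have $y(p)=0$ and
\[
\Phi|_M=W\big(u,(y_k^2)_{k\in K}\big).
\]
Hence $\partial_u\Phi=\partial_uW$ and $\partial_{y_k}\Phi=2y_k\,\partial_{s_k}W$. Setting $y=0$ gives the first claim. Differentiating once more at $y=0$ gives the Hessian
\[
\begin{pmatrix}
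\partial_u^2W & 0\\
0 & 2\operatorname{diag}(\lambda_k)_{k\in K}
\end{pmatrix}.
\]
The block $\partial_u^2W$ is positive definite, being the restriction of the Hessian of $W$ to a subspace. This gives the second claim.
\end{proof}
\vspace{4pt}

For example, let $N=3$ and let $\vec x_3$ lie between $\vec x_1$ and $\vec x_2$. Then $s_3=d_{13}+d_{23}-d_{12}$, and \eqref{LAG} reads
\[
\tilde f_{13}(d_{13})=\tilde f_{23}(d_{23})=-\tilde f_{12}(d_{12})=\lambda_3 .
\]
So the multiplier is the tension carried by the flat triangle. If $f_{13},f_{23},f_{12}$ vanish at $1,1,2$ respectively, these lengths give a degenerate critical orbit. Thus nondegeneracy does not hold for every ensemble.

\section{Stationary points with nonzero multipliers}

Throughout this section the type $S$ is fixed and $\omega$ varies. Neither $L_S$ nor the coordinates $(u,s)$ depend on $\omega$.

\vspace{4pt}
\begin{lem}\label{CONT}
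The set of $\omega$ for which $W_\omega$ has a stationary point in $L_S$ is open. On this set, the point and its multipliers depend continuously on $\omega$.
\end{lem}
\vspace{4pt}

\begin{proof}
Let $d^*$ be stationary for $\omega$, and let $Q\subset L_S$ be any compact ball about $d^*$ in the coordinates $u$. Then
\[
W_\omega(d^*)<\min_{\partial Q}W_\omega .
\]
By T2 and \eqref{W}, $W_{\omega'}$ and its gradient converge uniformly on $Q$ to $W_\omega$ and its gradient as $\omega'\to\omega$. So the inequality also holds for $W_{\omega'}$ when $\omega'$ is near $\omega$. The minimum of $W_{\omega'}$ over $Q$ is then attained at an interior point, which is the unique stationary point for $\omega'$. As $Q$ can be arbitrarily small, this point tends to $d^*$. Its multipliers converge because the gradients converge uniformly.
\end{proof}
\vspace{4pt}

Let $Z_S\subset\Omega$ be the set of $\omega$ for which $W_\omega$ has a stationary point in $L_S$ with at least one zero multiplier.

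\vspace{4pt}
\begin{lem}\label{ND}
The set $Z_S$ is nowhere dense in $\Omega$.
\end{lem}
\vspace{4pt}

\begin{proof}
We must show that every nonempty open set $U\subset\Omega$ has a nonempty open subset disjoint from $Z_S$. We may assume that $U$ contains some $\omega=(f_e)\in Z_S$. Let $d^*$ be its stationary point, with multipliers $\lambda_k$.

Write $\sum_{k\in K}s_k=\sum_{e\in E}c_ed_e$. Choose a smooth function $\chi$, with compact support in $\mathbb{R}_+$, that equals $1$ near every entry of $d^*$. Define $\omega_t=(f_e^t)$ by
\[
f_e^t(r):=f_e(r)+t\,c_e\,\chi(r)/r .
\]
By T1, $\omega_t\in U$ for small $|t|$. Near $d^*$ we have
\[
W_{\omega_t}=W_\omega+t\sum_{k\in K}s_k+\text{constant}.
\]
So $d^*$ is still stationary, and its multipliers are now $\lambda_k+t$. Fix a small $t$ for which none of these is zero. By Lemma \ref{CONT}, some neighborhood of $\omega_t$ in $U$ is disjoint from $Z_S$.
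\end{proof}

\section{Proof of the main theorem}

\noindent{\it i) Finiteness}. Let $\omega$ be any ensemble, and let $S$ be a type with $m$ flat triangles. By Lemma \ref{HESS}, all critical points of type $S$ in $M$ have the same length vector, namely the stationary point of $L_S$.

This vector determines $\vec x_2$. Once the earlier agents are placed, it confines $\vec x_k$ to two circles with distinct centers $\vec x_{i_k}$ and $\vec x_{j_k}$. That leaves at most two positions for $\vec x_k$, and only one if triangle $k$ is flat. So there are at most $2^{N-2-m}$ critical orbits of type $S$. A type selects one of three slacks for each flat triangle, so the total number is at most
\[
\sum_{m=0}^{N-2}\binom{N-2}{m}3^m\,2^{N-2-m}=5^{N-2}.
\]

\noindent{\it ii) Nondegeneracy}. There are finitely many types, so Lemma \ref{ND} shows that
\[
\Omega\setminus\bigcup_S\overline{Z_S}
\]
is open and dense. For $\omega$ in this set, every critical orbit is nondegenerate by Lemma \ref{HESS}. This proves Theorem \ref{MAIN}. \hfill$\blacksquare$

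\section*{Appendix}

Theorem \ref{MAIN} says that the set of ensembles for which $\Phi$ is an equivariant Morse function contains an open dense set. We show here that, for a TLG, it is itself open in $\Omega$.

Let $\omega$ belong to this set, and fix a type $S$. Since there are finitely many types, and always finitely many critical orbits, it suffices to find a neighborhood of $\omega$ in which no degenerate critical orbit has type $S$.

By C1 and C2, each summand of \eqref{W} tends to $+\infty$ as $d_e\to0$ and as $d_e\to\infty$. So $W_\omega$ has compact sublevel sets. Since $L_S$ is nonempty and closed in $\mathbb{R}_+^E$, the function $W_\omega$ attains its minimum over $L_S$ at a stationary point $d^*$. Let $\lambda_k$, $k\in K$, be its multipliers.

\vspace{3pt}
\noindent{\it Case 1}. Some slack is negative at $d^*$. By Lemma \ref{CONT}, the same holds at the stationary point of every nearby ensemble. That point is then not in $\ell(M)$, and by Lemma \ref{HESS} there is no critical orbit of type $S$.

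\vspace{3pt}
\noindent{\it Case 2}. All slacks are nonnegative at $d^*$. Placing the agents one at a time gives $p\in M$ with $\ell(p)=d^*$, of some type $S'\supseteq S$. By \eqref{LAG}, $d^*$ is also stationary in $L_{S'}$, and the $\lambda_k$, $k\in K$, are among its multipliers there. So $\mathcal{O}_p$ is critical, hence nondegenerate, and Lemma \ref{HESS} gives $\lambda_k\ne0$ for all $k\in K$. By Lemma \ref{CONT}, a neighborhood of $\omega$ is disjoint from $Z_S$. In that neighborhood, every critical orbit of type $S$ is nondegenerate. \hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem{chen}
X.~Chen.
\newblock A remark on formation control with triangulated {L}aman graphs: Genericity of equivariant {M}orse functions.
\newblock arXiv:1503.06506, 2015.

\bibitem{HA}
U.~Helmke and B.D.O. Anderson.
\newblock Equivariant {M}orse theory and formation control.
\newblock In {\em 51st Annual Allerton Conference on Communication, Control, and Computing}, pages 1576--1583, 2013.

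\bibitem{CBB}
X.~Chen, M.-A. Belabbas, and T.~Ba\c{s}ar.
\newblock Global stabilization of triangulated formations.
\newblock {\em SIAM Journal on Control and Optimization}, 55(1):172--199, 2017. Numbering as in arXiv:1412.6958.

\bibitem{SG}
M.~Sitharam and H.~Gao.
\newblock Characterizing graphs with convex and connected {C}ayley configuration spaces.
\newblock {\em Discrete \& Computational Geometry}, 43:594--625, 2010. arXiv:0809.3935.

\bibitem{DW}
L.~Ding and S.J. Wright.
\newblock On squared-variable formulations.
\newblock arXiv:2310.01784, 2023.

\bibitem{SR}
J.E. Spingarn and R.T. Rockafellar.
\newblock The generic nature of optimality conditions in nonlinear programming.
\newblock {\em Mathematics of Operations Research}, 4(4):425--430, 1979.

\bibitem{trees}
J.~Bautista Villar, J.~Zhao, N.~Ryzhov Rando, and H.~Garc\'ia de Marina.
\newblock Planar formation control on trees is convex in lifted coordinates.
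\newblock arXiv:2612.21932, 2026.

\end{thebibliography}

\end{document}
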